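# How Many Variables Does a Convex Formulation of Partial Least Squares Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-$k$ partial least squares (PLS) is a non-convex stochastic optimization problem in $k(d_x+d_y)$ variables. Its standard convex relaxations have at least $d_xd_y$ variables. We determine how much of this growth is unavoidable. Let both views lie in unit balls, let $d=\max\{d_x,d_y\}$, and let $\epsilon\le 1/200$. Consider convex per-sample losses whose population minimizers can be decoded into $\epsilon$-suboptimal PLS solutions for every distribution. We prove that the smallest such loss has $\Theta(\min\{d_xd_y,\,kd/\epsilon\})$ variables. The lower bound allows any decoder, and it also bounds the total size of any deterministic adaptive sequence of convex programs. The upper bound comes from a new convex loss that uses within-view second moments. This loss is extremely ill-conditioned, so it is an existence result. For losses that are affine in $xy^\top$ with differentiable coefficients, as the standard relaxations are, the optimal size is $\Theta(\min\{d_xd_y,\,kd/\epsilon^2\})$, which matches the storage of the batch method. The first result also holds for PCA in $\mathbb R^n$ when $k\le n/33$.

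## 1. Introduction

Many data sources record each example in two ways, such as an image and its caption. Multiview representation learning uses the agreement between the two views in place of labels. Partial least squares (PLS) is its simplest instance: it seeks $k$ orthonormal directions in each view along which the views have the largest total covariance.

Arora, Mianjy and Marinov (2016) studied PLS as an optimization problem over the population, judged by objective value and with no eigengap assumption. The natural problem is non-convex. They relaxed it to convex programs and analyzed two mirror descent methods, Matrix Stochastic Gradient (MSG) and Matrix Exponentiated Gradient (MEG). MSG reaches suboptimality $\epsilon$ after $O(k/\epsilon^2)$ samples. Both relaxations replace two thin matrices by one large matrix with at least $d_xd_y$ entries.

Later work avoided this cost by giving up convexity. Chen et al. (2017) cite the storage of MSG as a reason to study a non-convex method for rank one. Huang et al. (2021) analyze Oja's algorithm for rank $k$ under an eigengap, and Gu et al. (2026) remove the gap for rank one. This leaves open whether the large matrix is a defect of two particular relaxations or a consequence of convexity. A different convex loss, perhaps with nonlinear features and an elaborate rounding step, might have needed only $O(k(d_x+d_y))$ variables.

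The size of convex surrogates has been studied as convex calibration dimension and as elicitation complexity (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021; Frongillo & Kash, 2021). Those lower bounds concern exact consistency. They rely on arbitrarily small perturbations of a distribution, so they do not determine the size needed at a given accuracy. Streaming sketches offer a trade-off between size and accuracy (Liberty, 2013; Mroueh et al., 2017), with related lower bounds in bits (Woodruff, 2014). However, these sketches are not defined as minimizers of an expected loss, and bounds in bits do not constrain real-valued minimizers.

In this paper we find the trade-off up to universal constants. For views in unit balls, $d=\max\{d_x,d_y\}$ and $\epsilon\le1/200$, the results are as follows.

| Formulation | Number of variables |
|---|---|
| Original non-convex problem | $k(d_x+d_y)$ |
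| Smallest convex program, or deterministic sequence of convex programs | $\Theta(\min\{d_xd_y,\ kd/\epsilon\})$ |
| Smallest convex program affine in $xy^\top$, with differentiable coefficients | $\Theta(\min\{d_xd_y,\ kd/\epsilon^2\})$ |

Convexity therefore costs a factor of order $1/\epsilon$, until the size of MSG is reached. Moreover, the within-view covariances, which do not appear in the PLS objective, can save a factor of order $1/\epsilon$.

There are two main new ingredients. The first is an entropy argument showing that a small number of arbitrary moment conditions cannot force a cross-covariance to be small (Lemma 3.3). The second folds a long adaptive sequence of measurements into one convex loss whose size is proportional to the number of independent measurements (Section 4).

Our bounds count variables, so they do not restrict the implicit storage of structured iterates. They concern formulations that work for every distribution, as MSG and MEG do.## 2. Partial Least Squares and its convex programs

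Write $d=d_x$ and $m=d_y$, and assume $d\ge m\ge k$. Let $\mathcal D$ be a distribution over pairs $(x,y)$ with $\|x\|,\|y\|\le1$, and let $\Sigma=\mathbb E[xy^\top]$. PLS is the problem

$$\text{maximize }\ \mathbb E[x^\top UV^\top y]\quad\text{subject to}\quad U^\top U=V^\top V=I_k. \tag{1}$$

Its value is $\mathrm{OPT}(\Sigma)=\sigma_1(\Sigma)+\dots+\sigma_k(\Sigma)$. The convex hull of the feasible products $UV^\top$ is

$$\mathcal M=\{M:\|M\|_2\le1,\ \|M\|_*\le k\}.$$

We accept any $M\in\mathcal M$ as an answer, which accounts for randomized rounding. We call $M$ *$\epsilon$-suboptimal* if $\langle M,\Sigma\rangle\ge \mathrm{OPT}(\Sigma)-\epsilon$. By the singular value decomposition, the possible matrices $\Sigma$ are exactly those with $\|\Sigma\|_*\le1$.

**Definition 2.1.** A *convex program with $p$ variables* consists of a convex set $\Theta\subseteq\mathbb R^p$, a real-valued loss $\ell(\theta;x,y)$, and an arbitrary decoder $\psi:\Theta\to\mathcal M$. The loss is convex in $\theta$, and is bounded and measurable in $(x,y)$ for each $\theta$. The program is *$\epsilon$-accurate* if, for every $\mathcal D$, the function $\mathbb E\,\ell(\theta;x,y)$ has a minimizer over $\Theta$ and every minimizer decodes to an $\epsilon$-suboptimal answer.

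**Lifted relaxations:** MSG uses $\Theta=\mathcal M$ and $\ell=-x^\top\theta y$. It is $0$-accurate and has $dm$ variables. MEG uses a loss that is linear in the self-adjoint dilation of $xy^\top$.

**Sequences of programs:** A *convex procedure* minimizes several expected convex losses in turn. Each loss and its domain may be an arbitrary deterministic function of the earlier minimizers, and so may the final answer. The procedure is $\epsilon$-accurate if, for every $\mathcal D$ and every choice of minimizers, it stops with an $\epsilon$-suboptimal answer. Its *size* is the largest total number of variables in any run.

**Finite samples:** An $\epsilon$-accurate program can be applied to the empirical distribution of $T$ samples. Every $M\in\mathcal M$ has $\|M\|_F\le\sqrt k$, and $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le1/\sqrt T$. The expected population suboptimality is therefore at most $\epsilon+\sqrt{k/T}$.

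**PCA:** The same definitions apply to PCA. There $z$ lies in the unit ball of $\mathbb R^n$, and we maximize $\langle P,\mathbb E[zz^\top]\rangle$ over the convex hull of the rank-$k$ orthogonal projectors.

## 3. Lower bounds for convex PLS

### 3.1. A single continuous objective

We begin with a bound that has an explicit constant and does not require the objective to decompose over samples. It covers, for example, continuous losses defined on minibatches. The proof adapts the Borsuk–Ulam argument of DeVore et al. (1989) for nonlinear widths.

**Theorem 3.1.** *Let $\Theta\subset\mathbb R^p$ be compact and convex. Let $L(\theta,\mathcal D)$ be convex in $\theta$ and jointly continuous, with the weak topology on distributions. Suppose that $0<\epsilon<1$ and that, for every $\mathcal D$, a fixed decoder maps every minimizer to an $\epsilon$-suboptimal answer. Then*

$$p\ \ge\ d\cdot\min\{m,\ \lceil k/\epsilon\rceil-1\}.$$

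*In particular, if $\epsilon<k/m$, no such objective has fewer variables than MSG.*

*Proof.* Let $r=\min\{m,\lceil k/\epsilon\rceil-1\}$, so that $k\le r<k/\epsilon$. Let $\mathbb S$ be the set of $d\times m$ matrices of nuclear norm one whose last $m-r$ columns vanish. This is the unit sphere of a normed space of dimension $rd$. Every $\Sigma\in\mathbb S$ has $\mathrm{OPT}(\Sigma)\ge k/r>\epsilon$.

For $\Sigma=\sum_i\sigma_iu_iv_i^\top\in\mathbb S$, put $A=\sum_i\sqrt{\sigma_i}\,u_iv_i^\top$ and $B=\sum_i\sqrt{\sigma_i}\,v_iv_i^\top$. Both depend continuously on $\Sigma$, and $\|A\gamma\|=\|B\gamma\|$ for all $\gamma$. With $\gamma$ standard Gaussian, define $\mathcal D_\Sigma$ by

$$\mathbb E_{\mathcal D_\Sigma}f(x,y)=\mathbb E_\gamma\left[\|B\gamma\|^2\,f\!\left(\frac{A\gamma}{\|B\gamma\|},\frac{B\gamma}{\|B\gamma\|}\right)\right].$$

Its total mass is $\mathrm{Tr}\,B^2=1$ and its cross-covariance is $AB^\top=\Sigma$. It is weakly continuous in $\Sigma$ by dominated convergence.

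For $\tau>0$, the minimizer of $L(\theta,\mathcal D_\Sigma)+\tau\|\theta\|^2$ is unique, and hence continuous in $\Sigma$. If $p<rd$, the Borsuk–Ulam theorem gives $\Sigma_\tau\in\mathbb S$ such that $\Sigma_\tau$ and $-\Sigma_\tau$ have the same minimizer. Letting $\tau\to0$ along a subsequence gives $\Sigma\in\mathbb S$ and a common minimizer of $L(\cdot,\mathcal D_\Sigma)$ and $L(\cdot,\mathcal D_{-\Sigma})$. Its decoded answer has objective at most zero on one of these distributions, a contradiction. □

### 3.2. Adaptive sequences of programs

A procedure may choose its next program discontinuously, so the topological argument does not apply to it. The next theorem needs no continuity or compactness.

**Theorem 3.2.** *If $0<\epsilon\le1/200$, every $\epsilon$-accurate convex procedure for PLS has size $p$ with*

$$p+1\ \ge\ \frac{1}{12800}\min\{dm,\ kd/\epsilon\}.$$

*In particular, this holds for every $\epsilon$-accurate convex program.*

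We start from an observation used by Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021): a minimizer of a convex loss in $p$ variables is certified by $p$ moment conditions. The difficulty is to move far from a given distribution while keeping these conditions and keeping all probabilities nonnegative. The following lemma does this. Its variational proof is inspired by stochastic localization (Eldan, 2013).

**Lemma 3.3.** *Let $1\le r\le d/32$ and $q\le rd/32$. Let $g_1,\dots,g_r:\{\pm1\}^d\to\mathbb R^q$ satisfy $\sum_j\mathbb E_{\pi}g_j=0$, where $\pi$ is uniform. Then there are distributions $\nu_1,\dots,\nu_r$ on $\{\pm1\}^d$, with means $\mu_j$, such that $\sum_j\mathbb E_{\nu_j}g_j=0$ and the matrix $H=[\mu_1,\dots,\mu_r]/\sqrt d$ satisfies*

$$F(H):=\sum_{i=1}^r\min\{\sigma_i(H)^2,\,32\}\ \ge\ \frac r{32}.$$

*Proof.* Among all tuples with $\sum_j\mathbb E_{\nu_j}g_j=0$, choose one that maximizes

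$$\Psi=d\,F(H)-\frac12\sum_j\mathrm{KL}(\nu_j\,\|\,\pi).$$

A maximizer exists by compactness. The uniform tuple is feasible, so $\Psi\ge0$. Let $C_j$ be the covariance matrix of $\nu_j$. Let $E_j$ be the span of its eigenvectors with eigenvalue at least $1/2$, and put $n_j=\dim E_j$.

We first show that

$$\sum_jn_j\le 3rd/32. \tag{2}$$

For $v_j\in E_j$, put $h_j(\xi)=\langle v_j,\xi-\mu_j\rangle$. For small $|t|$, the measure $(1+th_j)\nu_j$ is a distribution. This perturbation changes $H$ to $H+t\Delta$, where $\Delta$ has columns $C_jv_j/\sqrt d$. Impose the following linear conditions on $(v_1,\dots,v_r)$:

1. $\sum_j\mathbb E_{\nu_j}[h_jg_j]=0$.
2. $\Delta^\top H=0$.
3. $\Delta$ vanishes on the span of the right singular vectors of $H$ with $\sigma_i^2\ge32$.

Since $\|H\|_F^2\le r$, the span in condition 3 has dimension at most $r/32$. There are therefore at most $q+r^2+rd/32\le3rd/32$ equations. If (2) fails, they have a nonzero solution. For this solution let $\omega=\sum_jv_j^\top C_jv_j>0$.

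Condition 1 keeps the perturbed tuple feasible. Condition 2 gives

$$(H+t\Delta)^\top(H+t\Delta)=H^\top H+t^2\Delta^\top\Delta .$$

By condition 3, the last term acts only on the eigenspaces of $H^\top H$ with eigenvalue below $32$. Hence, for small $|t|$, the term $dF$ increases by exactly

$$t^2d\|\Delta\|_F^2=t^2\sum_j\|C_jv_j\|^2\ \ge\ t^2\omega/2 .$$

Averaged over $t$ and $-t$, the sum of the divergences increases by $t^2\omega/2+o(t^2)$. The average of $\Psi$ therefore increases by at least $t^2\omega/4-o(t^2)$. This contradicts maximality and proves (2).

Next we show that (2) forces the divergences to be large. Let $P$ be the orthogonal projector onto $E_j+\mathbb R\mu_j$. The range of $I-P$ is orthogonal to both $\mu_j$ and $E_j$, so $\mathbb E_{\nu_j}\|(I-P)\xi\|^2\le d/2$. Since $\|\xi\|^2=d$, we get $\mathbb E_{\nu_j}\|P\xi\|^2\ge d/2$. On the other hand, with $\gamma$ standard Gaussian,

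$$\mathbb E_\pi e^{\|P\xi\|^2/4}=\mathbb E_\gamma\mathbb E_\pi e^{\langle P\gamma,\xi\rangle/\sqrt2}\le\mathbb E_\gamma e^{\|P\gamma\|^2/4}\le2^{(n_j+1)/2}.$$

The variational inequality $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu f-\log\mathbb E_\pi e^f$ now gives

$$\mathrm{KL}(\nu_j\|\pi)\ge d/8-(n_j+1)/2 .$$

By (2) and $d\ge32$, we have $\sum_j(n_j+1)\le rd/8$. So the divergences sum to at least $rd/16$, and $\Psi\ge0$ yields $dF(H)\ge rd/32$. □

*Proof of Theorem 3.2.* If $d<32$, the right side is less than one and there is nothing to prove. Otherwise set

$$r=\left\lfloor\min\{m,\ d/32,\ k/(200\epsilon)\}\right\rfloor\ge1.$$

Let $\mathcal D_0$ be the law of $(\xi/\sqrt d,\,e_j)$, with $\xi\sim\pi$ and $j$ independent and uniform on $\{1,\dots,r\}$. Its cross-covariance is zero. Fix a run of the procedure on $\mathcal D_0$, with answer $M_0$.

Consider one program in this run, and let $\theta_0$ be its chosen minimizer. Extend each $\ell(\cdot\,;x,y)$ by $+\infty$ outside $\Theta$. These convex functions have the same domain, so the subdifferential of their finite weighted sum is the weighted sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). Thus there are subgradients $g(x,y)$ at $\theta_0$ with $\mathbb E_{\mathcal D_0}g=0$. By the subgradient inequality, $\theta_0$ is also a minimizer for every $\mathcal D$ that is supported on the support of $\mathcal D_0$ and has $\mathbb E_{\mathcal D}g=0$.

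Stack these functions over the whole run, and append the function $x^\top M_0y$. This gives at most $p+1$ moment conditions, all satisfied by $\mathcal D_0$. On any $\mathcal D$ supported there that satisfies them, the same run is valid and its answer has objective zero.

Suppose $p+1\le rd/32$. Apply Lemma 3.3, and let $\mathcal D$ draw $j$ uniformly and then $\xi\sim\nu_j$. Its cross-covariance is $H/r$, padded with zero columns. Since $\min\{\sigma^2,32\}\le\sqrt{32}\,\sigma$, we have $\|H\|_*\ge r/182$. Therefore

$$\mathrm{OPT}\ \ge\ \frac{\min\{1,k/r\}}{182}\ \ge\ \frac{200\epsilon}{182}\ >\ \epsilon,$$

which contradicts accuracy. Hence $p+1>rd/32$. Finally, $r\ge\frac1{400}\min\{m,k/\epsilon\}$, which gives the claim. □

**Corollary 3.4.** *If $k\le n/33$ and $0<\epsilon\le1/200$, every $\epsilon$-accurate convex procedure for PCA in $\mathbb R^n$ has size $p$ with $p+1=\Omega(\min\{n^2,kn/\epsilon\})$.*

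*Proof.* Let $r=\lfloor\min\{n/33,\,k/(200\epsilon)\}\rfloor\ge k$ and $d=n-r$. Repeat the argument above with $z=(\xi/\sqrt d,\,e_j)/\sqrt2$. Under $\mathcal D_0$, the second moment matrix has spectral norm $1/(2r)$, so the answer $P_0$ has objective at most $k/(2r)$. Use the last moment condition to keep this objective fixed.

Suppose $p+1\le rd/32$, and take $\mathcal D$ from Lemma 3.3. Conditioning on $j$ gives

$$\mathbb E[zz^\top]\succeq\frac1{2r}\begin{pmatrix}H\\ I\end{pmatrix}\begin{pmatrix}H\\ I\end{pmatrix}^{\!\top}.$$

The nonzero eigenvalues on the right are $(1+\sigma_i(H)^2)/(2r)$, and $\sum_{i\le k}\sigma_i(H)^2\ge k/32$. So the suboptimality of $P_0$ is at least $k/(64r)>\epsilon$, a contradiction. Hence $p+1>rd/32$. □

### 3.3. Programs that see only the cross-covariance

The losses of MSG and MEG have the form

$$\ell(\theta;x,y)=\Omega(\theta)+\langle\Phi(\theta),xy^\top\rangle, \tag{3}$$

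with $\Phi$ differentiable on a neighborhood of $\Theta$. For this class the problem reduces to a Gelfand width of the nuclear norm ball; see Hinrichs et al. (2021) for such widths in Schatten norms. The upper bound below is a moment sketch of the kind used by Gribonval et al. (2021).

**Theorem 3.5.** *Let $0<\epsilon\le1/4$. Every $\epsilon$-accurate convex program of the form (3) satisfies*

$$p+1\ge\min\{dm/2,\ kd/(16\epsilon^2)\}.$$

*Some $\epsilon$-accurate convex program of this form has $O(\min\{dm,kd/\epsilon^2\})$ variables.*

*Proof.* Let $\theta_0$ be a minimizer when $\Sigma=0$. Let $\mathcal K$ be the space of matrices orthogonal to $\psi(\theta_0)$ and to all $p$ partial derivatives of $\Phi$ at $\theta_0$. For $\Sigma\in\mathcal K$ with $\|\Sigma\|_*\le1$, the expected loss is convex and has the same directional derivatives at $\theta_0$ as for $\Sigma=0$. So $\theta_0$ is still a minimizer, and accuracy implies

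$$\mathrm{OPT}(Y)\le\epsilon\|Y\|_*\qquad\text{for all }Y\in\mathcal K. \tag{4}$$

Let $q=p+1$, and assume $q\le dm/2$. Let $P$ project onto $\mathcal K^\perp$. For independent uniformly random frames $U$ and $V$, the entries of $X=UV^\top$ are uncorrelated and have variance $k/(dm)$. So some such $X$ has $\|PX\|_F^2\le kq/(dm)$. The matrix $Y=X-PX\in\mathcal K$ then satisfies

$$\mathrm{OPT}(Y)\ge\langle X,Y\rangle\ge k/2,\qquad \|Y\|_*\le k+\sqrt m\,\|PX\|_F\le k+\sqrt{kq/d}.$$

Substituting in (4) gives $q\ge kd/(16\epsilon^2)$.

For the upper bound we use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2): a bounded set of Gaussian width $w$ meets the kernel of some linear map into $\mathbb R^p$ in a set of diameter $O(w/\sqrt p)$. The nuclear norm ball has width at most $2\sqrt d$. So there is a linear map $\mathcal A$ into $\mathbb R^p$ such that any $\Sigma,\widehat\Sigma$ in that ball with $\mathcal A\Sigma=\mathcal A\widehat\Sigma$ satisfy $\|\Sigma-\widehat\Sigma\|_F=O(\sqrt{d/p})$.

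The loss $\|\theta\|^2-2\langle\theta,\mathcal A(xy^\top)\rangle$ is minimized at $\mathcal A\Sigma$. Decode by solving PLS for any consistent $\widehat\Sigma$. The suboptimality is at most $2\sqrt k\,\|\Sigma-\widehat\Sigma\|_F=O(\sqrt{kd/p})$. Take the smaller of this program and MSG. □

The batch method stores either the empirical cross-covariance or its $k/\epsilon^2$ samples, which takes $O(\min\{dm,kd/\epsilon^2\})$ numbers. No program of the form (3) is smaller by more than a constant factor.

## 4. A convex program of optimal size

We now match the bounds of Sections 3.1 and 3.2. For PLS, put $n=d+m$ and $z=(x,y)/\sqrt2$. The matrix $S=\mathbb E[zz^\top]$ lies in the compact set

$$\mathcal S=\{S\succeq0:\mathrm{Tr}\,S\le1\},$$

and $\Sigma$ is twice its off-diagonal block.

**Theorem 4.1.** *Let $1\le r<n$. There is a smooth, strongly convex per-sample loss on a ball of dimension at most $5nr$ with the following property. For every distribution of $z$ on the unit ball, the minimizer of the expected loss determines a matrix $\widehat S\in\mathcal S$ with $\|\widehat S-S\|_2\le4/r$.*

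*Consequently, for every $\epsilon>0$, PLS has an $\epsilon$-accurate convex program with at most*

$$\min\{dm,\ 5(d+m)\lceil16k/\epsilon\rceil\}$$

*variables. PCA has one with at most $\min\{n^2,\ 5n\lceil8k/\epsilon\rceil\}$ variables.*

The construction has three steps. We describe adaptive linear measurements that determine $S$ approximately. We then find a small subspace that can reproduce their outcomes. Finally, we build a convex loss on that subspace.

### 4.1. Adaptive measurements

We use the shrinkage step of Frequent Directions (Liberty, 2013), applied to the *coordinates* of $z$ instead of to samples. A Nyström approximation follows. Positivity of $S$ is essential here. That adaptive measurements can help on non-symmetric convex sets goes back to Novak (1995).

We need a smooth version of the shrinkage. Let $\kappa=1/(2nr)$, and let $\lambda_{r+1}(Y)$ be the $(r+1)$-th largest eigenvalue of a symmetric matrix $Y$. This function is Lipschitz, so mollification gives a smooth function $\delta$ with

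$$\max\{\lambda_{r+1}(Y),0\}<\delta(Y)\le\max\{\lambda_{r+1}(Y),0\}+\kappa .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3/2]$ and equal to $1$ on $[2,\infty)$. Put $f(s)=\chi(s)\sqrt{1-1/s}$ for $s>1$, and $f(s)=0$ otherwise. Then $f$ is smooth, and

$$\min\{s,1\}\le s\,(1-f(s)^2)\le2\qquad(s\ge0). \tag{5}$$

Applying $f$ to eigenvalues, define $T(Y)=f(Y/\delta(Y))$. This matrix depends smoothly on $Y$ and has rank at most $r$.

> **Algorithm 1** Adaptive measurement of a symmetric $n\times n$ matrix $S$
>
> 1. $W_0=0$
> 2. **for** $i=1,\dots,n$ **do**
> 3. &emsp; $\widetilde W_i=W_{i-1}+e_ie_i^\top$
> 4. &emsp; $u_i=\widetilde W_i^\top S\,\widetilde W_i$
> 5. &emsp; $W_i=\widetilde W_i\,T(u_i)$
> 6. **end for**
> 7. $u_{n+1}=SW_n$
>
> **Output:** the transcript $u(S)=(u_1,\dots,u_{n+1})$

By induction, $W_i$ has rank at most $r$ and vanishes outside its leading $i\times i$ block.

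**Lemma 4.2.** *If $S,S'\in\mathcal S$ and $u(S)=u(S')$, then $\|S-S'\|_2\le3/r$.*

*Proof.* Let $X=S^{1/2}$ and $\delta_i=\delta(u_i)$, and define

$$D_i=X\widetilde W_i\,\bigl(I-T(u_i)^2\bigr)\,\widetilde W_i^\top X .$$

Since $\widetilde W_i\widetilde W_i^\top=W_{i-1}W_{i-1}^\top+e_ie_i^\top$, the sum telescopes:

$$\sum_iD_i=S-XW_nW_n^\top X .$$

The eigenvalues of $D_i$ are $\lambda(1-f(\lambda/\delta_i)^2)$, where $\lambda$ ranges over the eigenvalues of $u_i$. By (5),

$$0\preceq D_i\preceq2\delta_iI,\qquad \mathrm{Tr}\,D_i\ge r\lambda_{r+1}(u_i)\ge r(\delta_i-\kappa).$$

The traces sum to at most one, so $\sum_i\delta_i\le1/r+n\kappa=3/(2r)$. Hence $\|S-XW_nW_n^\top X\|_2\le3/r$.

Let $\Pi$ project onto the range of $XW_n$. The matrix

$$J=X\Pi X=SW_n(W_n^\top SW_n)^+W_n^\top S$$

is determined by the transcript. We have $S-J=X(I-\Pi)X\succeq0$. Since $(I-\Pi)XW_n=0$,

$$\|S-J\|_2=\|(I-\Pi)S(I-\Pi)\|_2\le3/r .$$

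The same argument applies to $S'$, with the same $J$. So $S-S'$ is a difference of two positive semidefinite matrices of norm at most $3/r$. □

**Counting the measurements:** Each iteration makes at most $r+1$ new measurements, and the last line makes at most $nr$. Which measurements are made depends on $S$. Nevertheless, one fixed subspace can reproduce every transcript.

**Lemma 4.3.** *There are a subspace $\mathcal V$ of symmetric matrices, with $\dim\mathcal V\le5nr$, and a number $R$ such that every $S\in\mathcal S$ has the same transcript as some $\theta\in\mathcal V$ with $\|\theta\|_F\le R$.*

*Proof.* Run Algorithm 1 on $S$, and write $\mathrm{sym}(K)=K+K^\top$. Let $\mathcal N(S)$ be the span of the matrices

$$\mathrm{sym}(e_iv^\top)\quad(i\le n,\ v\in\mathrm{range}\,\widetilde W_i),\qquad \mathrm{sym}(av^\top)\quad(a\in\mathbb R^n,\ v\in\mathrm{range}\,W_n).$$

Suppose $\theta-S$ is orthogonal to $\mathcal N(S)$. The range of $\widetilde W_i$ is $\mathrm{range}\,W_{i-1}+\mathbb Re_i$, and the range of $W_i$ lies in that of $\widetilde W_i$. So, by induction, the bilinear form $\theta-S$ vanishes on the range of each $\widetilde W_i$. Also $(\theta-S)W_n=0$. Hence $u(\theta)=u(S)$.

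We now parametrize all the spaces $\mathcal N(S)$ at once. Set $G_0=0\in\mathbb R^{n\times r}$, and define

$$\widetilde G_i=[G_{i-1},\,e_i],\qquad G_i=\text{the first $r$ columns of }\ \widetilde G_i(I-2\gamma_i\gamma_i^\top),$$

where $\gamma_i\in\mathbb R^{r+1}$. Every hyperplane in $\mathbb R^{r+1}$ is spanned by the first $r$ columns of some reflection $I-2\gamma\gamma^\top$. Since $W_i$ has rank at most $r$, we can choose the $\gamma_i$ successively so that $\mathrm{range}\,W_i\subseteq\mathrm{range}\,G_i$. Every element of $\mathcal N(S)$ then has the form

$$\mathrm{sym}\Big(\sum_ie_i(\widetilde G_ic_i)^\top+KG_n^\top\Big),\qquad c_i\in\mathbb R^{r+1},\quad K\in\mathbb R^{n\times r}.$$

This expression is a polynomial in $2n(r+1)+nr\le5nr$ real parameters. The closure $\mathcal C$ of its image is therefore a semialgebraic cone of dimension at most $5nr$ (Bochnak et al., 1998, Section 2.8).

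The unit vectors of $\mathcal C$ form a set of dimension less than $5nr$. By counting dimensions, a generic linear map into $\mathbb R^{5nr}$ vanishes on none of them. Let $\mathcal V$ be the orthogonal complement of the kernel of such a map. By compactness, there is $R$ such that $\|P_{\mathcal V}Y\|_F\ge\|Y\|_F/R$ for all $Y\in\mathcal C$.

It follows that the orthogonal projection from $\mathcal V$ to $\mathcal N(S)$ is onto and has a right inverse of norm at most $R$. Apply this inverse to the projection of $S$, whose Frobenius norm is at most one. □

### 4.2. One convex loss

Put $N=n+1$. Algorithm 1 has the form $u_i=Q_i(u_{<i})\,S$, where $Q_i(u_{<i})$ is a linear operator that depends smoothly on the earlier outcomes.

Let $\Theta$ be the ball of radius $R$ in $\mathcal V$. We treat $\theta\in\Theta$ as a stand-in for $S$: it chooses the measurements, and we penalize its disagreement with the sample on them. For $\Lambda\ge1$, set $w_i=\Lambda^{3^{N-i}}$ and

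$$\ell(\theta;z)=\|\theta\|_F^2+\sum_{i=1}^Nw_i\,\bigl\|Q_i(u_{<i}(\theta))\,(\theta-zz^\top)\bigr\|_F^2 . \tag{6}$$

The individual terms need not be convex. The weights are chosen so that the curvature of the earlier terms, together with the first term, compensates for the later ones.

**Lemma 4.4.** *For all sufficiently large $\Lambda$, the loss (6) is strongly convex on $\Theta$ for every $\|z\|\le1$. For every distribution on the unit ball, the minimizer $\hat\theta$ of the expected loss satisfies*

$$\|u(\hat\theta)-u(S)\|\le C/\sqrt\Lambda,$$

*where $C$ depends on neither $\Lambda$ nor the distribution.*

*Proof.* All norms in this proof are Euclidean. We write $C$ for constants that do not depend on $\Lambda$, $z$ or the distribution. They exist because $u$ and the $Q_i$ are smooth and are evaluated on bounded sets.

The weights decrease, and $w_{j+1}^2/w_j\le1/\Lambda$. So for any fixed $C$, any $\Lambda\ge C^2N^3$ and any $s_1,\dots,s_N\ge0$,

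$$C\sum_iw_i\sum_{j<i}s_j\ \le\ CN\sum_{j<N}w_{j+1}s_j\ \le\ \frac12\sum_jw_js_j^2+\frac12 . \tag{7}$$

*Convexity.* Restrict to a line in a unit direction $b\in\mathcal V$, and use primes for derivatives along it. Abbreviate $Q_i(u_{<i}(\theta))$ to $Q_i$, and put

$$\rho_i=Q_i(\theta-zz^\top)=u_i-Q_i\,zz^\top,\qquad s_i=\|\rho_i'\| .$$

The chain rule gives $\|Q_i'\|\le C\|u_{<i}'\|$. Hence $\|u_i'\|\le s_i+C\|u_{<i}'\|$, and by induction

$$\|u_{<i}'\|\le C\sum_{j<i}s_j .$$

For the second derivatives, we have $\|u'\|\le C$ and

$$u_i''=Q_i''\theta+2Q_i'b,\qquad \|Q_i''\|\le C\bigl(\|u_{<i}'\|^2+\|u_{<i}''\|\bigr).$$

Starting from $u_1''=0$, induction shows that both $\|u_i''\|$ and $\|Q_i''\|$ are at most $C\|u_{<i}'\|$. Therefore $\|\rho_i''\|\le C\sum_{j<i}s_j$. Since $\|\rho_i\|\le C$, inequality (7) gives

$$\frac12\ell''=1+\sum_iw_i\bigl(s_i^2+\langle\rho_i,\rho_i''\rangle\bigr)\ \ge\ 1+\sum_iw_is_i^2-C\sum_iw_i\sum_{j<i}s_j\ \ge\ \frac12 .$$

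*The minimizer.* The expected loss is

$$L(\theta)=\|\theta\|^2+\sum_iw_i\Bigl(\|Q_i(u_{<i}(\theta))(\theta-S)\|^2+v_i(u_{<i}(\theta))\Bigr),$$

where $v_i(a)=\mathbb E\|Q_i(a)(zz^\top-S)\|^2$. Each $v_i$ is $C$-Lipschitz on the relevant bounded set, and $v_1$ is constant. Now let $s_i=\|Q_i(u_{<i}(\hat\theta))(\hat\theta-S)\|$. Then

$$\|u_i(\hat\theta)-u_i(S)\|\le s_i+C\|u_{<i}(\hat\theta)-u_{<i}(S)\|,$$

so by induction

$$\|u_{\le i}(\hat\theta)-u_{\le i}(S)\|\le C\sum_{j\le i}s_j . \tag{8}$$

Lemma 4.3 provides $\theta^*\in\Theta$ with $u(\theta^*)=u(S)$. For this point, every term $Q_i(u_{<i}(\theta^*))(\theta^*-S)$ vanishes. The inequality $L(\hat\theta)\le L(\theta^*)$, together with (8) and (7), gives

$$\sum_iw_is_i^2\ \le\ R^2+C\sum_iw_i\sum_{j<i}s_j\ \le\ R^2+\frac12+\frac12\sum_iw_is_i^2 .$$

Every weight is at least $\Lambda$, so $s_i^2\le(2R^2+1)/\Lambda$. Substituting in (8) completes the proof. □

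*Proof of Theorem 4.1.* The map $u$ is continuous and $\mathcal S$ is compact. By Lemma 4.2, there is therefore $\eta>0$ such that, for $S,S'\in\mathcal S$,

$$\|u(S)-u(S')\|\le2\eta\quad\Longrightarrow\quad\|S-S'\|_2\le4/r .$$

Choose $\Lambda$ large enough that Lemma 4.4 holds with error at most $\eta$. Given $\hat\theta$, let $\widehat S\in\mathcal S$ minimize $\|u(\widehat S)-u(\hat\theta)\|$. Then $\|u(\widehat S)-u(S)\|\le2\eta$, which proves the first claim.

For PLS, let $\widehat\Sigma$ be twice the off-diagonal block of $\widehat S$. Output an optimal solution $\widehat M$ for $\widehat\Sigma$. If $M^*$ is optimal for $\Sigma$, then

$$\langle M^*-\widehat M,\Sigma\rangle\le\langle M^*-\widehat M,\Sigma-\widehat\Sigma\rangle\le2k\|\Sigma-\widehat\Sigma\|_2\le16k/r .$$

Take $r=\lceil16k/\epsilon\rceil$. Use MSG instead whenever it is smaller, which includes the case $r\ge n$. For PCA, the same calculation gives suboptimality $8k/r$, and the alternative is the relaxation over the convex hull of the projectors (Arora et al., 2013). □

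Theorems 3.2 and 4.1 together give the size $\Theta(\min\{dm,kd/\epsilon\})$ for PLS when $\epsilon\le1/200$, both for single programs and for procedures. The additive one in the lower bound is harmless, since accuracy requires $p\ge1$. Corollary 3.4 gives the matching statement for PCA when $k\le n/33$.

## 5. Conclusion

We have determined, up to constants, the number of variables in the smallest convex formulation of PLS that is $\epsilon$-accurate for every distribution, for $\epsilon\le1/200$. It exceeds the size of the non-convex problem by a factor of order $1/\epsilon$, until it reaches the size of MSG. Among convex programs with compact domain and continuous objective, MSG is exactly optimal once $\epsilon<k/\min\{d_x,d_y\}$.

Two questions remain. First, the weights in (6) are doubly exponential in $n$, and we claim no efficient way to minimize or decode this loss. We do not know whether a well-conditioned loss of the same size exists. Second, our lower bounds do not cover a loss that is drawn at random and succeeds only with high probability for each fixed distribution. Such a loss could imitate a randomly started iteration, and we do not expect the same bound to hold for it.
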